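\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[On the Fixed Point Drift Estimator in Fractional SDE]{On the Fixed Point Estimator of the Drift Parameter in Fractional SDE: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion; Estimating equation; Gaussian integration by parts; Stochastic differential equations}

\begin{abstract}
Marie introduced a fixed point estimator of $\theta_0$, computed from $N$ possibly dependent copies of the solution of $dX_t=\theta_0b(X_t)dt+\sigma dB_t$, where $B$ is a fractional Brownian motion of index $H>1/2$. We give a short proof of its existence, uniqueness and consistency, of its risk bound and of its asymptotic confidence interval. The proof rests on the monotonicity of the estimating equation and on finite-dimensional Gaussian integration by parts. It needs no Skorokhod integral, and it shows that the smallness condition on the time horizon can be dispensed with.
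\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X$ be the solution of
\begin{equation}\label{sde}
X_t=x_0+\theta_0\int_0^tb(X_s)ds+\sigma B_t\ ;\ t\in[0,T],
\end{equation}
where $B$ is a fractional Brownian motion of index $H\in(1/2,1)$, $\sigma\neq0$, and $\theta_0>0$ is the parameter of interest. The function $b\in C^1(\mathbb R)$ is not identically zero, $b'\leqslant0$, and $L:=\|b'\|_\infty<\infty$. One observes the solutions $X^1,\dots,X^N$ driven by jointly Gaussian copies $B^1,\dots,B^N$ of $B$. Let $\mathcal R_N$ be the set of pairs $(i,k)$, $i\neq k$, for which $X^i$ and $X^k$ are dependent, and put
\[
\rho_N:=\frac1N\left(1+\frac{|\mathcal R_N|}{N}\right).
\]

The least squares estimator of $\theta_0$ contains a Skorokhod integral, which cannot be evaluated from the data. A remedy is to write this integral as a pathwise integral plus a correction depending on $\theta_0$, and to solve the resulting equation in the parameter. See K\v r\'i\v z \& \v Snup\'arkov\'a \cite{KS22} for linear evolution equations, Marie \cite{M23} for Equation (\ref{sde}), Amorino et al. \cite{ANS25} for interacting particles, and Amorino et al. \cite{ACM25} for multiplicative and rough noise.

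To define the estimator of \cite{M23}, let $\mathtt b$ be a primitive of $b$, $\alpha_H:=H(2H-1)$ and $\gamma(s,t):=\alpha_H|t-s|^{2H-2}$. For $w\in C([0,T])$ and $\theta\in\mathbb R$, put
\[
a_\theta^w(s,t):=|b'(w_t)|\exp\left(-\theta\int_s^t|b'(w_r)|dr\right)\mathbf 1_{s<t}.
\]
The estimator $\widetilde\theta_N$ solves
\begin{equation}\label{est}
\theta D_N=J_N+K_N(\theta),
\end{equation}
where
\begin{gather*}
D_N:=\frac1{NT}\sum_{i=1}^N\int_0^Tb(X_t^i)^2dt,\qquad
J_N:=\frac1{NT}\sum_{i=1}^N(\mathtt b(X_T^i)-\mathtt b(x_0)),\\
K_N(\theta):=\frac{\sigma^2}{NT}\sum_{i=1}^N\int_{[0,T]^2}a_\theta^{X^i}(s,t)\gamma(s,t)dsdt.
\end{gather*}
This is Equation (2) of \cite{M23}, with the Young integral evaluated by the chain rule as it is there. Equivalently, $\widetilde\theta_N-I_N$ is a fixed point of $\Phi_N:=K_N(I_N+\cdot)/D_N$, where $I_N:=J_N/D_N$. We set $\widetilde\theta_N:=0$ on $\{D_N=0\}$.

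Let $m:=\mathbb E(D_1)$, which is denoted by $\|b\|_f^2$ in \cite{M23}. It is positive: otherwise $X=x_0+\sigma B$ and $b(x_0+\sigma B_T)=0$ a.s., which forces $b\equiv0$. Fix $\mathfrak c\in(0,1)$, and put $\overline\alpha_H:=\alpha_H/(2H(2H+1))$,
\[
\Lambda(d,j):=\overline\alpha_H\sigma^2L^2T^{2H}\frac{e^{LT|j|/d}}{d}
\quad\textrm{and}\quad
\Omega_N:=\{D_N>0,\ \Lambda(D_N,J_N)\leqslant\mathfrak c\}.
\]
The smallness condition on $T$ in \cite{M23} reads
\begin{equation}\label{small}
\Lambda(m,\mathbb E(J_1))<\mathfrak c.
\end{equation}
The main result of \cite{M23} (Propositions 3.5, 3.6, 3.8 and 3.9) consists of the following statements, where $\widetilde\theta_N^{\mathfrak c}:=\widetilde\theta_N\mathbf 1_{\Omega_N}$.
\begin{enumerate}
\item[(A)] On $\Omega_N$, $\Phi_N$ is a contraction of $\mathbb R_+$ and has a unique fixed point there.
\item[(B)] If $\mathcal R_N=\emptyset$ and (\ref{small}) holds, then $\widetilde\theta_N^{\mathfrak c}$ is consistent.
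\item[(C)] If $\mathcal R_N=\emptyset$ and (\ref{small}) holds with $\mathfrak c=1/2$, then for every $\alpha\in(0,1)$,
\[
\lim_{N\to\infty}\mathbb P\left(|\widetilde\theta_N^{\mathfrak c}-\theta_0|\leqslant
2u_{1-\frac\alpha4}\frac{\overline Y_N^{1/2}}{\sqrt ND_N}\right)\geqslant1-\alpha.
\]
Here $u_\cdot$ is the standard normal quantile function, and the statistic $\overline Y_N$ is defined in Subsection \ref{moments_section}.
\item[(D)] If $\Lambda(m/2,\mathbb E(J_1))<\mathfrak c$, which implies (\ref{small}), then there is a constant $C$ such that, for all $N$ and all $\mathfrak d\in(0,m/2]$,
\[
\mathbb E[(\widetilde\theta_N^{\mathfrak c}\mathbf 1_{D_N\geqslant\mathfrak d}-\theta_0)^2]\leqslant\frac{C\rho_N}{\mathfrak d^2}.
\]
If also $|\mathcal R_N|=o(N^2)$, then $\widetilde\theta_N^{\mathfrak c}\mathbf 1_{D_N\geqslant\mathfrak d}$ and $\widetilde\theta_N^{\mathfrak c}$ are consistent.
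\end{enumerate}

The proof in \cite{M23} first studies the Skorokhod estimator. It uses the formula relating the Skorokhod and Young integrals, the Skorokhod isometry, a moment inequality from Hu et al. \cite{HNZ19} and a density bound from Li et al. \cite{LPS23}. The results are then carried over to $\widetilde\theta_N$ by contraction, and this is the origin of (\ref{small}). The later proof in \cite{ACM25}, Section 3.1, follows the same plan in a more general model.

Our purpose is to deduce (A)--(D) from two elementary facts:
\begin{enumerate}
\item Equation (\ref{est}) holds on average at $\theta=\theta_0$. For a piecewise linear noise this is an integration by parts in $\mathbb R^q$, which also bounds the variance (see Section \ref{unbiased_section}).
\item The left-hand side of (\ref{est}) has slope $D_N$, and its right-hand side is nonincreasing. This gives existence, uniqueness and an error bound at once, for every $T$ (see Section \ref{estimator_section}).
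\end{enumerate}
For a linear drift, where $K_N$ is deterministic, this monotonicity was noticed by K\v r\'i\v z \& \v Snup\'arkov\'a, who used it for existence and uniqueness (see \cite{KS22}, Section 4). Its use for the consistency of $Z$-estimators is classical (see van der Vaart \cite{VDV98}, Lemma 5.10). So are Gaussian integration by parts (see Stein \cite{S81}) and the piecewise linear approximation of the noise (see Wong \& Zakai \cite{WZ65}). None of the results of the papers above is used in our proofs.

\section{The estimating equation at the true parameter}\label{unbiased_section}

\subsection{Basics on Gaussian integration by parts}
Let $\xi$ be a standard Gaussian vector in $\mathbb R^q$. For $v\in C^1(\mathbb R^q;\mathbb R^q)$, put $\delta v(x):=\langle v(x),x\rangle-\operatorname{div}v(x)$. Under an expectation, functions on $\mathbb R^q$ are evaluated at $\xi$. The following identities are well known (see Nualart \cite{N06}, Section 1.3, for their general form).

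\begin{proposition}\label{ibp}
If the first derivatives of $v$ are bounded, then
\[
\mathbb E(\delta v)=0\quad\textrm{and}\quad
\mathbb E[(\delta v)^2]=\mathbb E\Big(|v|^2+\sum_{k,\ell}\partial_\ell v_k\,\partial_kv_\ell\Big).
\]
\end{proposition}

\begin{proof}
By mollification and dominated convergence, we may assume that $v$ is smooth, with bounded derivatives of every positive order. Integration by parts against the Gaussian density gives $\mathbb E(\varphi\,\delta h)=\mathbb E\langle\nabla\varphi,h\rangle$ whenever $\varphi$, $h$ and their first derivatives have polynomial growth. The first identity is the case $\varphi=1$. Since $\partial_k(\delta v)=v_k+\delta(\partial_kv)$, two more applications give
\[
\mathbb E[(\delta v)^2]=\sum_k\mathbb E[v_k(v_k+\delta(\partial_kv))]
=\mathbb E(|v|^2)+\sum_k\mathbb E\langle\nabla v_k,\partial_kv\rangle.\qedhere
\]
\end{proof}

\subsection{Mean and variance of the residual}\label{moments_section}
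For $w\in C([0,T])$ and $g\in\mathbb L^1([0,T]^2)$, put
\begin{align*}
z(w,g)&:=\frac1T\left[\mathtt b(w_T)-\mathtt b(x_0)-\theta_0\int_0^Tb(w_t)^2dt
+\sigma^2\int_{[0,T]^2}a_{\theta_0}^w(s,t)g(s,t)dsdt\right],\\
y(w,g)&:=\frac{\sigma^2}{T^2}\int_{[0,T]^2}|b(w_s)b(w_t)|g(s,t)dsdt\\
&\qquad+\frac{\sigma^4}{T^2}\int_{[0,T]^4}b'(w_t)b'(w_{t'})\mathbf 1_{s<t,\,s'<t'}\,g(s,t')g(s',t)\,dsds'dtdt'.
\end{align*}
The residual of Equation (\ref{est}) at $\theta_0$, and the statistic appearing in (C), are
\[
U_N:=J_N+K_N(\theta_0)-\theta_0D_N=\frac1N\sum_{i=1}^Nz(X^i,\gamma)
\quad\textrm{and}\quad
\overline Y_N:=\frac1N\sum_{i=1}^Ny(X^i,\gamma).
\]
We need two standard facts on $B$. First, the covariance of its increments over two intervals is the integral of $\gamma$ over their product. Second, $B$ is a continuous Gaussian process, so $\|B\|_\infty$ has moments of all orders (Fernique's theorem). By Gr\"onwall's lemma, so do $\|X\|_\infty$, $D_1$ and $J_1$.

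\begin{proposition}\label{moments}
The variables $Z:=z(X,\gamma)$ and $Y:=y(X,\gamma)$ satisfy
\[
\mathbb E(Z)=0\quad\textrm{and}\quad\mathbb E(Z^2)\leqslant\mathbb E(Y)<\infty.
\]
\end{proposition}

\begin{proof}
{\bf Step 1 (piecewise linear noise).} Let $B^{(n)}$ be the linear interpolation of $B$ on the grid of mesh $T/n$. Its slopes form a centered Gaussian vector, so $\dot B^{(n)}=\sum_{k=1}^q\xi_ke_k$ for a standard Gaussian vector $\xi$ and deterministic step functions $e_k$. Moreover,
\[
\gamma_n(s,t):=\sum_ke_k(s)e_k(t)=\mathbb E(\dot B_s^{(n)}\dot B_t^{(n)})
\]
is the average of $\gamma$ over the grid square containing $(s,t)$. In particular, $\gamma_n\geqslant0$.

Let $W=X^{(n)}$ solve the ordinary differential equation $\dot W=\theta_0b(W)+\sigma\sum_k\xi_ke_k$ with $W_0=x_0$. It is a $C^1$ function of the parameter $\xi$, and solving the linearized equation gives
\[
\partial_\ell W_t=\sigma\int_0^t\exp\left(\theta_0\int_s^tb'(W_r)dr\right)e_\ell(s)ds.
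\]
Write $a:=a_{\theta_0}^W$, so that $0\leqslant a(s,t)\leqslant|b'(W_t)|\mathbf 1_{s<t}$. Consider the vector field
\[
v_k(\xi):=\sigma\int_0^Tb(W_t)e_k(t)dt,
\quad\textrm{for which}\quad
\partial_\ell v_k=-\sigma^2\int_{[0,T]^2}a(s,t)e_\ell(s)e_k(t)dsdt
\]
is continuous and bounded. Summing over the indices, we get
\[
\delta v=\int_0^Tb(W_t)(\dot W_t-\theta_0b(W_t))dt+\sigma^2\int_{[0,T]^2}a(s,t)\gamma_n(s,t)dsdt=Tz(W,\gamma_n)
\]
and
\begin{align*}
|v|^2+\sum_{k,\ell}\partial_\ell v_k\,\partial_kv_\ell
&=\sigma^2\int_{[0,T]^2}b(W_s)b(W_t)\gamma_n(s,t)dsdt\\
&\qquad+\sigma^4\int_{[0,T]^4}a(s,t)a(s',t')\gamma_n(s,t')\gamma_n(s',t)\,dsds'dtdt'\\
&\leqslant T^2y(W,\gamma_n).
\end{align*}
Hence, by Proposition \ref{ibp},
\begin{equation}\label{discrete}
\mathbb E[z(X^{(n)},\gamma_n)]=0\quad\textrm{and}\quad
\mathbb E[z(X^{(n)},\gamma_n)^2]\leqslant\mathbb E[y(X^{(n)},\gamma_n)].
\end{equation}

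\noindent{\bf Step 2 (conclusion).} The grid averages $\gamma_n$ converge to $\gamma$ in $\mathbb L^1$, and $\|\gamma_n\|_1=\|\gamma\|_1$. By Gr\"onwall's lemma, with a deterministic $C$ independent of $n$,
\[
\|X^{(n)}-X\|_\infty\leqslant C\|B^{(n)}-B\|_\infty\longrightarrow0
\quad\textrm{and}\quad
\|X^{(n)}\|_\infty\leqslant C(1+\|B\|_\infty).
\]
Since $b'$ is uniformly continuous on compact sets, $z$ and $y$ are continuous on $C([0,T])\times\mathbb L^1([0,T]^2)$. For $\|g\|_1=\|\gamma\|_1$, both are bounded in absolute value by a constant times $1+\|w\|_\infty^2$. Let $n\to\infty$ in (\ref{discrete}) and apply dominated convergence.
\end{proof}

\section{The computable estimator}\label{estimator_section}

\subsection{Existence and uniqueness}

\begin{proposition}\label{monotone}
On $\{D_N>0\}$, Equation (\ref{est}) has exactly one real solution $\widetilde\theta_N$, and
\begin{equation}\label{key}
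\widetilde\theta_N-\theta_0=\frac{U_N}{D_N+\kappa_N}
\quad\textrm{with}\quad
\kappa_N:=\int_0^1|K_N'(\theta_0+r(\widetilde\theta_N-\theta_0))|dr\geqslant0.
\end{equation}
Moreover, (A) holds.
\end{proposition}

\begin{proof}
The function $K_N$ is smooth, nonnegative and nonincreasing, like $\theta\mapsto a_\theta^w(s,t)$. So the derivative of $G_N(\theta):=\theta D_N-J_N-K_N(\theta)$ is $D_N+|K_N'|\geqslant D_N>0$, and $G_N$ has exactly one zero $\widetilde\theta_N$. Then
\[
U_N=G_N(\widetilde\theta_N)-G_N(\theta_0)=(D_N+\kappa_N)(\widetilde\theta_N-\theta_0).
\]
The only fixed point of $\Phi_N$ is thus $\widetilde\theta_N-I_N$, and it lies in $\mathbb R_+$ because $\Phi_N\geqslant0$. The contraction property in (A) is not needed for (B)--(D), but it is immediate: for $r\geqslant0$,
\[
|\Phi_N'(r)|\leqslant\frac{\sigma^2L^2e^{LT|I_N|}}{TD_N}\int_0^T\int_0^t(t-s)\gamma(s,t)dsdt=\Lambda(D_N,J_N).\qedhere
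\]
\end{proof}

\subsection{Risk bound and consistency}
The next proposition contains (B) and (D).

\begin{proposition}\label{risk}
For every $T>0$ and $\mathfrak d\in(0,m/2]$,
\begin{equation}\label{risk_bound}
\mathbb E[(\widetilde\theta_N\mathbf 1_{D_N\geqslant\mathfrak d}-\theta_0)^2]
\leqslant[\mathbb E(Y)+\theta_0^2\operatorname{var}(D_1)]\frac{\rho_N}{\mathfrak d^2}.
\end{equation}
If $|\mathcal R_N|=o(N^2)$, then $\widetilde\theta_N\mathbf 1_{D_N\geqslant\mathfrak d}$ and $\widetilde\theta_N$ are consistent. Under (\ref{small}), $\mathbb P(\Omega_N^c)=O(\rho_N)$, and the same conclusions hold for $\widetilde\theta_N^{\mathfrak c}$, with another constant independent of $N$ and $\mathfrak d$.
\end{proposition}

\begin{proof}
Let $F(X)$ be square integrable. At most $N+|\mathcal R_N|$ of the covariances $\operatorname{cov}(F(X^i),F(X^k))$ are nonzero, and each is at most $\operatorname{var}(F(X))$. So
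\begin{equation}\label{variance}
\operatorname{var}\left(\frac1N\sum_{i=1}^NF(X^i)\right)\leqslant\rho_N\operatorname{var}(F(X)).
\end{equation}
By (\ref{key}), and since $D_N<\mathfrak d$ implies $|D_N-m|>\mathfrak d$, the left-hand side of (\ref{risk_bound}) is at most
\[
\frac{\mathbb E(U_N^2)}{\mathfrak d^2}+\theta_0^2\mathbb P(D_N<\mathfrak d)
\leqslant\frac{\mathbb E(U_N^2)+\theta_0^2\operatorname{var}(D_N)}{\mathfrak d^2}.
\]
Now (\ref{risk_bound}) follows from (\ref{variance}) and Proposition \ref{moments}.

Under (\ref{small}), by continuity, $d>0$ and $\Lambda(d,j)\leqslant\mathfrak c$ on a disc of some radius $\varepsilon>0$ centered at $(m,\mathbb E(J_1))$. Chebyshev's inequality and (\ref{variance}) give
\[
\mathbb P(\Omega_N^c)\leqslant\varepsilon^{-2}[\operatorname{var}(D_1)+\operatorname{var}(J_1)]\rho_N.
\]
The factor $\mathbf 1_{\Omega_N}$ adds at most $\theta_0^2\mathbb P(\Omega_N^c)\leqslant\theta_0^2m^2\mathfrak d^{-2}\mathbb P(\Omega_N^c)$ to the risk.

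Finally, each of the estimators in the statement equals $\widetilde\theta_N\mathbf 1_{D_N\geqslant\mathfrak d}$ outside an event of probability $O(\rho_N)$. So all are consistent when $\rho_N\to0$.
\end{proof}

\begin{remark}
The fixed point $R_N:=\widetilde\theta_N-I_N$ lies in $[0,\Phi_N(0)]$, because $\Phi_N$ is nonnegative and nonincreasing. It can therefore be computed by bisection, for any $T$. The Picard iterates used in \cite{M23} are also covered. If $L=0$, then $\Phi_N=0$. Otherwise, on $\Omega_N$,
\[
|\Phi_N^{\circ n}(0)-R_N|\leqslant\mathfrak c^n\Phi_N(0)
\leqslant\mathfrak c^n\frac{\sigma^2LT^{2H}e^{LT|I_N|}}{2TD_N}
\leqslant\frac{\mathfrak c^{n+1}}{2T\overline\alpha_HL}.
\]
If $n=n(N)$ makes this at most $N^{-1/2}$, then the conclusions of Proposition \ref{risk} pass from $\widetilde\theta_N^{\mathfrak c}$ to $(I_N+\Phi_N^{\circ n}(0))\mathbf 1_{\Omega_N}$ by the triangle inequality.
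\end{remark}

\subsection{Asymptotic confidence interval}
Statement (C) is the case $x=2u_{1-\alpha/4}$ of the next proposition. For the asymptotic normality of a fixed point estimator in particle systems, see \cite{ANS25}, Theorem 3.10.

\begin{proposition}\label{aci}
Assume that $\mathcal R_N=\emptyset$, and put $\kappa:=\mathbb E|K_1'(\theta_0)|$. For every $T>0$,
\[
\sqrt N(\widetilde\theta_N-\theta_0)\xrightarrow[N\to\infty]{\mathcal D}
\mathcal N\left(0,\frac{\mathbb E(Z^2)}{(m+\kappa)^2}\right).
\]
Moreover, for every $\alpha\in(0,1)$ and $x\geqslant u_{1-\alpha/2}$,
\[
\lim_{N\to\infty}\mathbb P\left(|\widetilde\theta_N-\theta_0|\leqslant x\frac{\overline Y_N^{1/2}}{\sqrt ND_N}\right)\geqslant1-\alpha.
\]
Under (\ref{small}), both statements hold for $\widetilde\theta_N^{\mathfrak c}$.
\end{proposition}

\begin{proof}
By (\ref{sde}), $B^i$ is a function of $X^i$. The $B^i$ are thus pairwise independent and jointly Gaussian, so the copies are independent. By the law of large numbers, $D_N\to m$, $\overline Y_N\to\mathbb E(Y)$ and $|K_N'(\theta_0)|\to\kappa$ in probability. Note that $\mathbb E(Y)>0$, because $m>0$.

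On $\mathbb R_+$, $|K_N''|\leqslant\sigma^2L^3T^{2H+1}$. Since $\widetilde\theta_N\to\theta_0>0$ in probability, it follows that $\kappa_N\to\kappa$ in probability. By Proposition \ref{moments} and the central limit theorem, $\sqrt NU_N$ converges in law to $\mathcal N(0,\mathbb E(Z^2))$. So (\ref{key}) and Slutsky's lemma give the first statement, as well as
\[
\frac{\sqrt ND_N}{\overline Y_N^{1/2}}(\widetilde\theta_N-\theta_0)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,\tau^2)
\quad\textrm{with}\quad
\tau^2=\left(\frac m{m+\kappa}\right)^2\frac{\mathbb E(Z^2)}{\mathbb E(Y)}\leqslant1.
\]
This proves the second statement. The last one follows from $\mathbb P(\Omega_N^c)\to0$.
\end{proof}

\begin{remark}
In the fourfold integral defining $\overline Y_N$, we have used the domain $\{s<t,\,s'<t'\}$, which is the one that the variance computation produces. The formula displayed in \cite{M23} can also be read with the domain $\{s<t',\,s'<t\}$. That reading can only increase $\overline Y_N$. Indeed, let $p:=2H-1\in(0,1)$ and $h:=t'-t\geqslant0$. Since $(t')^p\leqslant t^p+h^p$,
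\begin{align*}
\int_0^t\gamma(s,t')ds\int_0^{t'}\gamma(s',t)ds'
&=H^2((t')^p-h^p)(t^p+h^p)\\
&\leqslant H^2(tt')^p=\int_0^{t'}\gamma(s,t')ds\int_0^t\gamma(s',t)ds',
\end{align*}
and both sides are symmetric in $(t,t')$. The proof above only requires that $\overline Y_N$ converge in probability to a positive constant at least equal to $\mathbb E(Z^2)$. So (C) holds under either reading.
\end{remark}

\section{Conclusion and perspectives}
Statements (A)--(D) have been obtained from the identity (\ref{key}) and the two moment relations of Proposition \ref{moments}. The same argument gives three improvements:
\begin{enumerate}
\item Without the factor $\mathbf 1_{\Omega_N}$, the estimator is well defined and has the same guarantees for every $T>0$.
\item With this factor, the risk bound holds under (\ref{small}), which is weaker than the hypothesis of (D).
\item The multiplier $2u_{1-\alpha/4}$ in (C) may be replaced by $u_{1-\alpha/2}$, which more than halves the length of the interval.
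\end{enumerate}
The fixed point map of \cite{ACM25} for multiplicative noise and $H>1/2$ is also nonincreasing under the sign conditions assumed there, so the argument leading to (\ref{key}) applies to it. For $H<1/2$, the monotonicity is reversed, already for a linear drift (see \cite{KS22}, Section 4), and our proof does not cover that case.

\end{document}
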